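# Greedy over the Random Policy Finds Short Routes in Gridworlds without Islands

Claude

*Autonomous unpublished manuscript*

## Abstract

Evaluating the uniformly random policy and acting greedily on the result is optimal in many reinforcement learning (RL) benchmarks. For undiscounted goal-reaching tasks this is easy to explain, but only because every route to the goal counts as optimal. We ask how long the chosen route is, and answer the question for gridworlds bounded by lava. If the lava has no islands, the greedy route is at most a universal constant times as long as the shortest route, for every size and shape of the world and every discount factor. The reason is that the random policy's values encode a hyperbolic metric, in which the greedy route is close to a geodesic. The same metric determines the *effective horizon* of Laidlaw, Russell and Dragan, up to constant factors and an additive logarithm. Neither hypothesis on the world can be dropped. With $S$ cells, a single island can lengthen the route by a factor $\Omega(\sqrt S/\log S)$, and harmless walls can lengthen it by a factor $\Omega(S)$.

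## 1 Introduction

Laidlaw, Russell and Dragan [1] found that in about two thirds of 155 benchmark environments, acting greedily on the random policy's Q-function is optimal. They turned this observation into an algorithm, Greedy Over Random Policy (GORP), and a complexity measure, the effective horizon. Their bounds show what follows once the property holds. Much less is known about which features of an environment make it hold, even approximately.

One case appears to be settled. If the only reward is for reaching a goal and there is no discounting, the greedy policy is always optimal [1, Theorem B.4]. However, in that setting a route that visits every state is as good as the direct one. In practice the reward is discounted or time is penalized, and the length of the route matters. A random walk takes of order $n^2$ steps to cross a room of width $n$, and it is much more likely to survive a wide detour than a narrow shortcut. Why should its values point along a short route?

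We show that in the plane there is a topological reason. Consider any gridworld whose walls are lethal and all connected to the outside. We prove that **the greedy route is within a universal constant factor of the shortest route** (Theorem 4.3). The constant does not depend on the world, the start, the goal or the discount factor.

The main step is a lower bound on how much the best action improves on the random policy (Theorem 4.2). Without islands, the value function cannot have a saddle point, even after division by any positive solution of the same Bellman equation. Varying that solution forces the value function to be steep everywhere. It follows that the greedy route is nearly shortest in a metric that makes steps near lava expensive. We then use the Gehring–Hayman theorem of complex analysis to show that the route is also short in the ordinary sense.

This metric also measures the cost of learning. The effective horizon is comparable to the distance from start to goal when each step is charged the reciprocal of its distance to the lava (Theorem 5.1). In an open $n\times n$ room this gives $O(\log n)$, whereas the closed-form bounds of [1] are of order at least $n$.

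## 2 Preliminaries

A *lava world* is a finite set of cells $\Omega\subset\mathbb Z^2$, connected by nearest-neighbor steps, with a goal $g\in\Omega$ and a start $s\ne g$. We write $S=|\Omega|$. All other cells are lava. The four actions move the agent to the four neighboring cells. Entering lava ends the episode with no reward, and entering $g$ ends it with reward 1. The discount factor is $\gamma\in(0,1]$. The horizon is unlimited until Section 5.

The world is *island-free* if the lava is connected when diagonal steps are allowed. Rooms, winding corridors, spirals and branching mazes can all be island-free, with passages of any mixture of widths.

Let $X_t$ be simple random walk. Let $\tau$ be the first time it is at $g$, and $\sigma$ the first time it is in lava. Define
$$u(x)=\mathbb E_x[\gamma^\tau;\ \tau<\sigma].$$
The random policy's Q-value for moving to a cell $y$ is exactly $u(y)$. The *gain* at a cell $x\neq g$ is
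$$\Gamma(x)=\max_{y\sim x}u(y)-u(x),$$
where $y\sim x$ means that $y$ is a neighbor of $x$. A route $x_0,x_1,\dots$, stopped at $g$, is *greedy* if every step raises $u$ by $\Gamma(x_i)$. It is *near-greedy* if every step raises $u$ by at least $\Gamma(x_i)/2$.

We write $d(x)$ for the length of a shortest route from $x$ to $g$ in $\Omega$. The *stretch* of a route from $s$ is its length divided by $d(s)$. Throughout, $c$ and $C$ are positive universal constants that may change from line to line.

**GORP and the effective horizon.** With horizon $T$, GORP builds an action sequence one step at a time [1]. At each step it replays the actions chosen so far and tries every sequence of $k$ further actions, following each with $m$ random rollouts. It commits to the first action of the sequence with the best average return. We break ties uniformly at random. The effective horizon $H$ is the least value of $k+\log_4 m$ for which GORP returns an optimal policy with probability at least $1/2$.

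## 3 Related Work

The analysis of [1] and its stochastic extension [2] assume that greedy action is optimal after a few steps of value iteration. He et al. [3] verify this for trees with binary terminal rewards, where again all successful routes are equally good.

Following a harmonic function is a classical method in robot navigation [4], where the standard guarantee is the absence of spurious local optima. Jing and Meister [5] study greedy ascent on the resolvent of a graph, which for a lava world is proportional to $u$. They prove that it reaches the goal, and that it is exact on trees or when the discount factor is exponentially small in the diameter. They also observe that it works on grids for much larger discount factors. The small-discount limit underlies the heat method as well [6]. Steinerberger [7] proves exactness on trees for a related spectral rule and asks for length bounds on other graphs. We know of no earlier constant bound on stretch for general two-dimensional regions of the lattice with $\gamma$ near 1.

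The closest result is in the continuum with no discounting. In a simply connected plane domain, gradient lines of the Green's function are hyperbolic geodesics, a fact used for path planning in [8]. Gehring and Hayman [9] proved that these geodesics are shortest up to a constant. This does not transfer directly to our setting, for three reasons. Lattice ascent need not approximate gradient lines (see [10] for a related process). Passages may be one cell wide. Finally, discounting destroys conformal invariance.

We borrow several ideas. The argument excluding saddles is in the tradition of Tutte's embedding theorem [11]. Our test functions use Koebe's square-root construction. The last geometric step adapts the usual proof that quasi-geodesics in a hyperbolic space stay near geodesics; see [12] for its connection with the Gehring–Hayman inequality. Chelkak [13] gives uniform estimates of undiscounted hitting probabilities in simply connected discrete domains. We need to bound from below the *differences* of such quantities between neighboring cells.

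## 4 The Greedy Route

Two things shrink the random policy's value as it travels: lava and discounting. At distance $r$ from the lava, the walk survives to travel a distance of order $r$. Under discounting, it loses a constant fraction of its value over a distance of order $(1-\gamma)^{-1/2}$. The following definition combines the two rates.

**Definition 4.1 (Hyperbolic distance).** Let $\gamma\in[1/2,1]$, and let $r(x)$ be the Euclidean distance from $x$ to the nearest lava cell. Put
$$\mu=\frac{\sqrt{1-\gamma^2}}{\gamma},\qquad \rho(x)=\mu+\frac1{r(x)}.$$
The *hyperbolic distance* $\mathrm{hyp}(s)$ is the minimum of $\sum_{i<n}\rho(x_i)$ over routes $s=x_0,\dots,x_n=g$ in $\Omega$.

For $\gamma=1$ this is a lattice version of the classical quasihyperbolic distance. In any lava world, Harnack's inequality limits the relative gain to $C\rho$ away from the goal. Our first result says that without islands, this rate is attained at every cell.

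**Theorem 4.2.** *In an island-free lava world with $\gamma\in[1/2,1]$, every cell $x\ne g$ satisfies*
$$\Gamma(x)\ge c\,\rho(x)\,u(x).$$

All proofs are in Appendix A. To see the idea, suppose $h>0$ satisfies the same Bellman equation as $u$. If $u$ and a multiple of $h$ had the same value and gradient at $x$, their difference would have a saddle there. Both rising sides of the saddle must lead to the goal, so together they enclose a falling side. That side must lead to lava, and the enclosed lava would be an island. Hence $\nabla u/u$ avoids the convex set of all vectors $\nabla h/h$. We show that this set extends a distance $c\rho(x)$ in every direction.

Theorem 4.2 makes the greedy route efficient for the cost $\rho$. That alone does not bound its length, since a long detour through open space can cost very little. Our main result rules out such detours.

**Theorem 4.3.** *In every island-free lava world and for every $\gamma\in(0,1]$, every near-greedy route from $s$ reaches the goal in*
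$$n\le C\,d(s)$$
*steps. If $\gamma\ge1/2$, it also satisfies $\sum_{i<n}\rho(x_i)\le C(1+\mathrm{hyp}(s))$.*

Thus one step of policy iteration from the random policy gives routes that are both short and well clear of the lava.

The stretch cannot be 1 in general. Take $\gamma=1$, and place $s$ and $g$ a distance $n/2$ apart along one wall of an $n\times n$ room. The unique shortest route has $\rho$-cost of order $n$, while $\mathrm{hyp}(s)=O(\log n)$. For large $n$, the greedy route therefore leaves the wall.

### 4.1 Examples of long greedy routes

Call a wall *harmless* if walking into it leaves the agent in place. The next result shows that both the topology and the type of wall matter.

**Proposition 4.4.** *There are arbitrarily large worlds of each of the following kinds.*

*(a) A lava world with exactly one island and $\gamma=1$, in which the greedy route has stretch $\Omega(\sqrt S/\log S)$.*

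*(b) A rectangle of width five with harmless walls, one lava cell in a corner and $\gamma=1$, in which the greedy route has stretch $\Omega(S)$.*

*(c) A simply connected world with harmless walls and no lava, in which the greedy route has stretch $\Omega(\log S)$ for all $\gamma<1$ sufficiently close to 1.*

In (a), the agent walks around the island to avoid a short tunnel. In (b), it starts a bounded distance from the goal and runs almost to the far end of the rectangle, so the stretch has the largest possible order.

## 5 The Effective Horizon of a Lava World

We now return to a finite horizon $T$ and to values estimated by sampling. Because Theorem 4.2 bounds the gain at every cell, GORP can find a near-greedy action using few rollouts beyond those needed to see the goal at all.

**Theorem 5.1.** *Consider an island-free lava world with $\gamma\in[1/2,1]$ and $T\ge CS^2$.*

*(a) We have $c\,\mathrm{hyp}(s)\le\log(1/u(s))\le C(\mathrm{hyp}(s)+\log S)$.*

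*(b) With $k=1$ and any $m\ge CS\log S/u(s)$, GORP returns a route to the goal of length at most $C\,d(s)$ with probability at least $1/2$.*

*(c) If $\gamma=1$, then $|H-\log_4(1/u(s))|\le C\log T$, and*
$$c\,\mathrm{hyp}(s)-\log_4(2T)\ \le\ H\ \le\ C(\mathrm{hyp}(s)+\log S).$$

### 5.1 Examples of the bound

Take $\gamma=1$ and $T$ polynomial in $S$. In an $n\times n$ room, any two cells are at hyperbolic distance $O(\log n)$, so $H=O(\log n)$. In a corridor of length $n$ and width $w\le n$, with start and goal at opposite ends, $H=\Theta(n/w)\pm O(\log n)$. In general, the effective horizon counts the moves needed to reach the goal when each move may be a fixed fraction of the current distance to the lava.

**Comparison to other bounds.** Theorem B.4 of [1] depends on the smallest nonzero success probability over all states and timesteps. In the open room, this includes a cell in a straight line from the goal, at distance of order $n$, with just enough time left. Its success probability is $4^{-\Theta(n)}$, so the resulting bound on $H$ is $\Omega(n)$. The same states make the gap-based bound [1, Theorem 5.4] equally large. Theorem 5.1 replaces these bounds by $O(\log n)$ and also controls the length of the learned route.

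## 6 Discussion

In island-free lava worlds, the quality of the greedy policy can be proved from the layout alone. The same geometry determines how many samples GORP needs.

**Limitations.** We prove constant-factor optimality and have not computed the constant. The results assume a single goal, four translation actions and lethal walls. They do not apply directly to the MiniGrid environments of [1], which have harmless walls and turning actions. Theorem 5.1 also assumes a long horizon.

**Implications and future work.** Lethal walls make a goal harder to find, but they can make the random policy a much better guide to it. Two questions remain open: the best constant in Theorem 4.3, and the worst-case stretch in simply connected worlds with harmless walls and no lava.

# Appendix

## A Proofs of main results

### A.1 Notation and standard facts

Unless stated otherwise, $\gamma\in[1/2,1]$. Then $\rho\le3$ and
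$$\mu^2/8\le1-\gamma\le 1/\gamma-1\le\mu^2.$$
Put $\delta(x)=\min(r(x),1/\mu)$. This function is 1-Lipschitz, and $1/\delta\le\rho\le2/\delta$. We write $B(x,R)$ for an open disc, or for its lattice points.

Let $D$ be the plane with the closed unit squares centered at lava cells removed. If $\Omega$ is island-free, $D$ is a simply connected domain containing every edge of $\Omega$. In particular, no closed walk in $\Omega$ winds around a lava cell.

An *exit* is an edge directed from $\Omega$ into lava. We allow functions to take a separate value on each exit. Let $Ph(y)$ be the average of $h$ over the four cells or exits reached from $y$, and put $\Delta=P-I$. Call $h$ *$\gamma$-harmonic at $y$* if $h(y)=\gamma Ph(y)$. The function $u$ vanishes on exits and is $\gamma$-harmonic on $\Omega\setminus\{g\}$.

We use the maximum principle in the following form. A function that is $\gamma$-harmonic on a finite set, and nonpositive on the cells and exits reached from that set in leaving it, is nonpositive on the set. We also use four standard facts about random walk [14, Chapters 3, 4 and 6]. In them, $R$ is sufficiently large.

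**(F1)** The potential kernel $a$ satisfies $a(0)=0$, $\Delta a=\mathbf 1_{\{0\}}$ and
$$a(y)=\tfrac2\pi\log|y|+\text{const}+O(|y|^{-2}).$$
The Green's function of $\mathbb Z^2\setminus\{0\}$ equals $2a(y)$ at $(y,y)$. For a disc $B$ of radius $R$,
$$G_B(y,z)=\mathbb E_y[a(X_{\rm exit}-z)]-a(y-z)\le C\log\frac{4R}{1+|y-z|}.$$

**(F2)** If $h$ is harmonic on a ball of radius $R$ about $y$ in $\mathbb Z^2$ or $\mathbb Z^3$, then $|h(y')-h(y)|\le C\sup|h|/R$ for $y'\sim y$. If $h\ge0$, the supremum may be replaced by $h(y)$.

**(F3)** Let $w$ be any function on $B=B(x,R)$ and its outer boundary $\partial B$. For neighbors $y,y'\in B(x,R/2)$,
$$|w(y')-w(y)|\le \frac CR\max_{\partial B}|w|+C\sum_{z\in B}\frac{|\Delta w(z)|}{1+|z-y|}.$$

To derive (F3), write $w$ as a harmonic function minus $\sum_zG_B(\cdot,z)\Delta w(z)$. It suffices to check that $|G_B(y',z)-G_B(y,z)|\le C/(1+|z-y|)$. If $|z-x|\le3R/4$, the expectation in (F1) is harmonic in $y$ with boundary values $\frac2\pi\log R+O(1)$. Otherwise $G_B(\cdot,z)$ is harmonic and bounded by $C$ on $B(x,2R/3)$. In both cases (F1) and (F2) give the bound.

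**(F4)** Start the walk at distance between $R/2$ and $R/2+1$ from the origin. By the invariance principle, each of the following has probability at least $c$:

- The walk traces a closed loop around $B(0,2R)$ before leaving the annulus $R/3<|z|<3R$.
- The walk stays in that annulus for $R^2$ steps.

Apply the first statement at geometrically growing scales. In an island-free world, for a lava cell $z_0$, a starting cell with $|y-z_0|\le2R$, and $\Lambda\ge 2$, this gives
$$\mathbb P_y\big(\text{the walk leaves }B(z_0,\Lambda R)\text{ before }\sigma\big)\le C\Lambda^{-c}.\tag{1}$$

**Lemma A.1.** *In any lava world, neighbors $y,y'\in\Omega$ satisfy*
$$|\log u(y')-\log u(y)|\le C\Big(\rho(y)+\frac1{1+|y-g|}\Big).$$

*Proof.* Since $u\ge\gamma Pu$ on $\Omega$, neighboring values differ by a factor of at most 8. This suffices if $R=\min(\delta(y),|y-g|)$ is bounded.

Otherwise choose $\kappa\in[0,\pi]$ with $\cos\kappa=3-2/\gamma$. From $2\kappa^2/\pi^2\le1-\cos\kappa\le2\mu^2$ we get $\kappa\le\pi\mu$. The function $(z,t)\mapsto u(z)\cos(\kappa t)$ is therefore positive and harmonic on the ball of radius $R/4$ about $(y,0)$ in $\mathbb Z^3$. Apply (F2). ∎

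### A.2 Proof of Theorem 4.2

A *test function* is a function that is $\gamma$-harmonic on all of $\Omega$ and strictly positive on exits. It is then positive on $\Omega$. If all neighbors of $x$ lie in $\Omega$, let $\nabla h(x)$ have coordinates $\frac12(h(x+e_i)-h(x-e_i))$ for $i=1,2$.

**Lemma A.2.** *Let $\Omega$ be island-free, and let $x\ne g$ have all its neighbors in $\Omega$. There is a unit vector $v$ such that every test function $h$ satisfies*
$$v\cdot\frac{\nabla u(x)}{u(x)}\ \ge\ v\cdot\frac{\nabla h(x)}{h(x)}.$$

*Proof.* The set of vectors $\nabla h(x)$, over test functions with $h(x)=1$, is convex. By separation, it suffices to show that $\nabla u(x)/u(x)$ is not in this set.

Suppose it is. Then some test function has $h(x)=u(x)$ and $\nabla h(x)=\nabla u(x)$. The difference $w=u-h$ is negative on exits and $\gamma$-harmonic off $g$. It satisfies
$$w(x)=0,\qquad w(x+e_i)=w(x-e_i),\qquad w(x+e_1)=-w(x+e_2).$$

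We may assume that $w(x+e_1)\ne0$. If not, add to $w$ a small multiple of $q(\cdot-x)$, where
$$q(y)=\begin{cases}y_1^2-y_2^2,&\gamma=1,\\ \cosh(\theta y_1)-\cosh(\theta y_2)\ \text{ with }\cosh\theta=2/\gamma-1,&\gamma<1.\end{cases}$$
This function is $\gamma$-harmonic everywhere, so all the listed properties are preserved. Exchanging the axes if necessary, we have $w(x\pm e_1)>0>w(x\pm e_2)$.

By the maximum principle, every component of $\{w>0\}$ contains $g$. Hence $w(g)>0$, and a simple path in $\{w>0\}$ joins $x+e_1$ to $x-e_1$. Together with $x$, it forms a simple cycle in $\Omega$ on which $w\ge0$.

The cycle passes straight through $x$, so it encloses one of $x\pm e_2$. The component of $\{w<0\}$ containing that cell lies strictly inside the cycle. It does not contain $g$. It has no exits, because the cycle encloses no lava. The maximum principle applied to $-w$ now gives a contradiction. ∎

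**Lemma A.3.** *There are universal $R_0,\eta>0$ with the following property. Let $\Omega$ be island-free, and suppose that $R=r(x)\ge R_0$ and $\mu R\le\eta$. For every unit vector $v$, some test function satisfies*
$$v\cdot\nabla h(x)\ge \frac{h(x)}{150R}.$$

*Proof.* We construct a bounded analytic function with derivative of order $1/R$ at $x$, and approximate it by a test function.

Identify the plane with $\mathbb C$, and let $z_0$ be a lava cell nearest to $x$. Since $D$ is simply connected, it carries a branch
$$\psi(z)=\sqrt{\frac{z-z_0}{x-z_0}},\qquad\psi(x)=1.$$
Define $\psi$ on each exit by continuing it along that edge to the lava endpoint.

We claim that $|1+\psi|\ge1/4$ on all cells and exits. At a point $z$ where this failed, we would have $|z-x|=R|\psi^2-1|<9R/16$. But $B(x,3R/4)\subset D$, and $\psi$ has positive real part on this disc, a contradiction. Therefore $f=\psi/(1+\psi)$ satisfies $|f|\le5$ and $|f|\le4|\psi|$. Also $|f'(x)|=1/(8R)$.

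Next, every $y\in\Omega$ satisfies
$$|\Delta f(y)|\le CR^{-1/2}\,|y-z_0|^{-7/2}.\tag{2}$$
Put $t=|y-z_0|$. For $t<100$, (2) follows from $|f|\le4|\psi|$. For $t\ge100$, continue $\psi$ from $y$ to $B(y,t/50)$, where $|\psi-\psi(y)|\le|\psi(y)|/50$. Since $|\psi(y)|\le5|1+\psi(y)|$, we have $|1+\psi|\ge1/5$ on this disc, and so $|f|\le C(t/R)^{1/2}$ there. The four values entering $Pf(y)$ are values of this continuation. Averaging them cancels the Taylor terms of degrees one to three, and Cauchy's estimates give (2).

Let $F=1+\frac1{10}\operatorname{Re}(\omega f)$, which takes values in $[1/2,3/2]$. Choose $|\omega|=1$ so that the derivative of $F$ at $x$ in direction $v$ is $1/(80R)$. Define the test function
$$h(y)=\mathbb E_y[\gamma^\sigma F(\text{exit used at time }\sigma)].$$
By (F1), $G_\Omega(y,z)\le2a(z-z_0)$. Together with (2), this gives
$$|h(y)-F(y)|\le\tfrac32\,\mathbb E_y[1-\gamma^\sigma]+\sum_zG_\Omega(y,z)|\Delta F(z)|\le\tfrac32\,\mathbb E_y[1-\gamma^\sigma]+CR^{-1/2}.$$
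The mean exit time from $B(z_0,\Lambda R)$ is at most $C\Lambda^2R^2$. So for $y\in B(x,R)$, (1) yields
$$\mathbb E_y[1-\gamma^\sigma]\le C\Lambda^{-c}+C\Lambda^2\mu^2R^2.$$
On $B(x,R/2)$ we also have $|\Delta(h-F)|\le\frac32\mu^2+CR^{-4}$.

Given $\xi>0$, choose $\Lambda$ large, then $\eta$ small and $R_0$ large. We obtain $|h-F|\le\xi$ on $B(x,R)$ and $|\Delta(h-F)|\le\xi/R^2$ on $B(x,R/2)$. By (F3), $|\nabla(h-F)(x)|\le C\xi/R$. The discrete and continuous gradients of $F$ at $x$ differ by $O(R^{-3})$. For a small universal $\xi$, it follows that $v\cdot\nabla h(x)\ge1/(100R)$. Finally, $h(x)\le3/2$. ∎

*Proof of Theorem 4.2.* If $x$ has a lava neighbor, then $\Gamma(x)\ge u(x)/3$ and we are done. Otherwise, the four differences $u(y)-u(x)$ have nonnegative sum, so each lies in $[-3\Gamma(x),\Gamma(x)]$. Hence $|\nabla u(x)|\le3\Gamma(x)$. It remains to bound $p=|\nabla u(x)|/u(x)$ from below.

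Let $\cosh\theta=1/\gamma$, so that $\sinh\theta=\mu$. The four functions $\exp(\theta(\pm y_1\pm y_2))$ are test functions with $\nabla h/h=(\pm\mu,\pm\mu)$. Lemma A.2 gives $p\ge\mu$.

To apply Lemma A.3, we may need to enlarge the world. If $r(x)\ge R_0$, put $\Omega'=\Omega$. Otherwise take an infinite self-avoiding lava path, with diagonal steps allowed, starting from a lava cell nearest to $x$. Let $Z$ be its part after its last visit to $B(x,R_0)$. Take a square $Q$ containing $\Omega$ and $B(x,R_0+2)$, and let $\Omega'$ be the component of $x$ in $Q\setminus Z$.

The set $Z\cup Q^c$ is connected with diagonal steps allowed, and every other component of $Q\setminus Z$ touches it. So $\Omega'$ is island-free and contains $\Omega$.

In both cases, the distance $R$ from $x$ to the lava of $\Omega'$ satisfies $R_0\le R\le Cr(x)$. Test functions for $\Omega'$ restrict to test functions for $\Omega$. If $\mu R\le\eta$, Lemmas A.2 and A.3 give $p\ge1/(150R)$. If not, $p\ge\mu>\eta/R$. Thus $p\ge c/r(x)$, and together with $p\ge\mu$ this proves the theorem. ∎

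Since $\rho\le3$, Theorem 4.2 shows that along any near-greedy route,
$$\log u(x_{i+1})-\log u(x_i)\ge c\,\rho(x_i).\tag{3}$$
In particular, the route avoids lava, never repeats a cell, and reaches $g$.

### A.3 Proof of Theorem 4.3

We treat the final approach to the goal separately, because the bound of Lemma A.1 is weaker there. For the rest of the appendix, $R_g=\delta(g)$.

**Lemma A.4.** *There is a universal $\varepsilon\in(0,1/10)$ such that, in an island-free world, a near-greedy route from a cell $x$ with $\|x-g\|_\infty\le\varepsilon R_g$ stays in $B(g,R_g/4)$ and reaches $g$ within $C|x-g|$ steps.*

*Proof.* Write $R=R_g$. We may assume that $x\ne g$, so $R\ge1/\varepsilon$ is large. Let
$$G(y)=\mathbb E_y\sum_{t<\sigma}\gamma^t\mathbf 1\{X_t=g\}=G(g)u(y),\qquad B=B(g,R/2).$$
Let $M$ and $M'$ be the maxima of $G$ outside $B$ and outside $B(g,R/4)$, respectively. On $B$ we have $G\le G_B(\cdot,g)+M$, so $M'\le C+M$ by (F1).

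We claim that $M\le(1-c)M'$. Start the walk outside $B$, and stop it when it comes within distance $R/4+1$ of $g$. If $R=r(g)$, the first part of (F4) shows that it hits lava first with probability at least $c$. If $R=1/\mu$, the second part shows that with probability at least $c$ it takes at least $R^2$ steps, and $\gamma^{R^2}\le e^{-1/8}$. The claim follows in both cases. Hence $M\le C$.

Now put $w=G+a(\cdot-g)-\frac2\pi\log R$. Then $|w|\le C$ on $\partial B$. For $z\in B$, (F1) gives
$$0\le\Delta w(z)=(1-\gamma)PG(z)\le CR^{-3/2}(1+|z-g|)^{-1/2}.$$
For $y\in B$,
$$\sum_{z\in B}\frac{(1+|z-g|)^{-1/2}}{1+|z-y|}\le\sum_{z\in B}\Big((1+|z-g|)^{-3/2}+(1+|z-y|)^{-3/2}\Big)\le CR^{1/2}.$$
By (F3), $|w(y')-w(y)|\le C/R$ for neighbors $y,y'\in B(g,R/4)$. Writing $t=|y-g|$ and $t'=|y'-g|$, the expansion of $a$ gives, for large $t$,
$$\tfrac\pi2\,t\,\big(G(y')-G(y)\big)=t-t'+O(1/t+t/R).$$

Choose $t_0$ large and $\varepsilon_1<1/5$ small so that the error is at most $1/100$ for $t_0\le t\le\varepsilon_1R$. Then choose $\varepsilon$ so small that $\varepsilon_1R\ge\max(t_0+1,2\varepsilon R)$.

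In this range of $t$, some neighbor has $t-t'\ge1/2$. Therefore every near-greedy step has $t-t'\ge1/5$. The route enters $B(g,t_0)$ within $5|x-g|$ steps and afterwards stays in $B(g,t_0+1)$. Since it repeats no cell, it ends within $C$ further steps. ∎

The next lemma is purely geometric. For $z\in D$, put $r_D(z)=\operatorname{dist}(z,\partial D)$ and $\rho_D=\mu+1/r_D$. Integrals along curves are with respect to arc length.

We use two classical theorems about a conformal map $\varphi$ from the strip $\{|\operatorname{Im}\zeta|<\pi/2\}$ onto $D$ [15, Corollary 1.4 and Theorem 4.20]. Koebe's estimate states that
$$\frac1{2\cos(\operatorname{Im}\zeta)}\le\frac{|\varphi'(\zeta)|}{r_D(\varphi(\zeta))}\le\frac2{\cos(\operatorname{Im}\zeta)}.\tag{4}$$
The Gehring–Hayman theorem states that the image of a real interval is at most $C$ times as long as any curve in $D$ with the same endpoints.

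**Lemma A.5.** *Let $D$ be bounded and simply connected, and let $\lambda\ge1$. Let $\Pi$ be a rectifiable curve in $D$ from $p$ to $q$. Suppose that*
$$\int_{\Pi'}\rho_D\le\lambda\Big(1+\int_\Xi\rho_D\Big)\tag{5}$$
*for every subcurve $\Pi'$ and every curve $\Xi$ in $D$ with the same endpoints as $\Pi'$. Let $L$ be the infimum of the lengths of curves in $D$ from $p$ to $q$. Then*
$$\operatorname{length}(\Pi)\le C_\lambda\big(L+\min(r_D(p),1/\mu)\big),$$
*where $C_\lambda$ depends only on $\lambda$.*

*Proof.* We first note that for a curve starting at $z$, and any $A,\ell>0$,
$$\int\rho_D\le A(1+\mu\ell)\quad\Longrightarrow\quad\text{length}\le C_A\big(\ell+\min(r_D(z),1/\mu)\big).\tag{6}$$
Indeed, if $\mu\ell\ge1$, the length is at most $2A\ell$. Otherwise $\int\rho_D\le2A$, so the length is at most $2A/\mu$. It is then also at most $e^{2A}r_D(z)$, because $r_D$ is 1-Lipschitz.

If $L<r_D(p)/2$, take $\Xi$ to be the straight segment. Then $\int_\Pi\rho_D\le\lambda(2+\mu L)$, and (6) finishes the proof. So assume that $r_D(p)\le2L$.

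Choose $\varphi$ with $\varphi(0)=p$ and $\varphi(t^*)=q$ for some real $t^*>0$. Let $N$ be an integer nearest to $t^*$. For $0\le j\le N$, define
$$B_j=\Big\{|\operatorname{Re}\zeta-j|\le\tfrac12,\ \ \cos(\operatorname{Im}\zeta)\ge\tfrac1{8\lambda}\Big\},\qquad r_j=r_D(\varphi(j)).$$
By (4), $|\nabla\log(r_D\circ\varphi)|\le16\lambda$ on $B_j$. Hence $r_D\circ\varphi$ and $|\varphi'|$ are both within a factor $C_\lambda$ of $r_j$ there. For $j\ge1$, the interval $[j-1,j-\frac12]$ lies in $[0,t^*]$, and its image has length at least $cr_j$. The Gehring–Hayman theorem and $r_0\le2L$ now give
$$\sum_{j=0}^Nr_j\le CL.\tag{7}$$

Pull $\Pi$ back to the strip, and set $j_0=0$. Let $t_i$ be the last time the curve is in $B_{j_i}$. If $j_i<N$, let $B_{j_{i+1}}$ be the first box of larger index that it visits from time $t_i$ on. The procedure stops at index $N$, at the end of the curve. Let $\Pi_i$ be the subcurve between $t_i$ and $t_{i+1}$, and put
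$$n_i=j_{i+1}-j_i-1,\qquad \ell_i=\sum_{j=j_i}^{j_{i+1}}r_j.$$

Before reaching $B_{j_{i+1}}$, this subcurve crosses $n_i$ unit columns of the strip while avoiding their boxes. By (4),
$$\int_{\Pi_i}\rho_D\ge4\lambda n_i.$$
For comparison, join its endpoints by moving within $B_{j_i}$ to the real axis, then along the axis, and then within $B_{j_{i+1}}$. The image $\Xi$ of this curve has length at most $C_\lambda\ell_i$, and $\int_\Xi1/r_D\le C_\lambda+2n_i$. So (5) gives
$$\int_{\Pi_i}\rho_D\le C_\lambda(1+\mu\ell_i)+2\lambda n_i\le C_\lambda(1+\mu\ell_i)+\frac12\int_{\Pi_i}\rho_D.$$
Rearranging and applying (6) shows that $\operatorname{length}(\Pi_i)\le C_\lambda\ell_i$.

The initial piece, up to time $t_0$, has both ends in $B_0$. By (5) and (6), its length is at most $C_\lambda r_0$. Each $r_j$ appears in at most two of the sums $\ell_i$, so (7) completes the proof. ∎

*Proof of Theorem 4.3.* First let $\gamma<1/2$. Following a shortest route gives $u(s)\ge(\gamma/4)^{d(s)}\ge\gamma^{3d(s)}$. Since $\Gamma\ge(1/\gamma-1)u$, each near-greedy step multiplies $u$ by at least $(1+1/\gamma)/2\ge\gamma^{-1/2}$. Hence $n\le6d(s)$.

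Now let $\gamma\ge1/2$, and put $n_0=\lfloor\varepsilon R_g\rfloor$. Let $b$ be the first cell of the route with $\|b-g\|_\infty\le n_0$. By Lemma A.4, the part after $b$ has length at most $C|b-g|\le Cd(s)$. Its $\rho$-cost is at most $C$, because $\rho\le4/R_g$ on $B(g,R_g/4)$. So we may assume that $b\ne s$. Then $d(s)\ge n_0+1$.

Call a cell *outer* if $\|y-g\|_\infty\ge n_0$. For such a cell,
$$\delta(y)\le R_g+|y-g|\le C(1+|y-g|),$$
so the bound in Lemma A.1 is at most $C\rho(y)$. The ring $\|y-g\|_\infty=n_0$ lies in $\Omega$ and has total $\rho$-cost at most $C$.

Any lattice path between outer cells can be rerouted along this ring so that it uses only outer cells, at additional cost at most $C$. Summing Lemma A.1 along the rerouted path and using (3), we find that
$$\sum_{i\le l<j}\rho(x_l)\le C\big(\log u(x_j)-\log u(x_i)\big)\le C\Big(1+\sum_{y\in\Xi}\rho(y)\Big).\tag{8}$$
This holds for any cells $x_i,x_j$ of the route up to $b$ with $i\le j$, and any lattice path $\Xi$ in $\Omega$ joining them. For the second claim of the theorem, let $\Xi$ follow a path attaining $\mathrm{hyp}(s)$ until it meets the ring, and then follow the ring to $b$.

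For the first claim, we pass from (8) to (5). On each edge of $\Omega$, $\rho_D$ is at most 4 and is comparable to $\rho$ at the endpoints. A curve in $D$ of length at most $1/2$ meets the closed unit squares of at most four cells. These cells lie in $\Omega$, are connected by lattice steps, and satisfy $\rho(y)\le3\rho_D(z)$ for every point $z$ of the curve.

Cutting an arbitrary curve in $D$ into pieces of length $1/2$, with a shorter last piece, therefore gives a lattice path of $\rho$-cost at most $C(1+\int\rho_D)$. It follows that the polygonal route from $s$ to $b$ satisfies (5) with a universal $\lambda$. Subcurves ending inside an edge change the estimate only by an additive constant.

Finally, we apply Lemma A.5. We have $L\le d(s)+2n_0\le3d(s)$, and
$$\min(r_D(s),1/\mu)\le\delta(s)\le R_g+d(s)\le(1+1/\varepsilon)\,d(s).$$
So the route from $s$ to $b$ has length at most $Cd(s)$. ∎

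### A.4 Proof of Proposition 4.4

**(a)** Let $n$ be large and even, and let $w=\lceil A\log n\rceil$ for a constant $A$ chosen below. Start with the room $\{-2n,\dots,2n\}^2$. Turn into lava the cells $(i,j)$ with $|i|\le w$, $j\le n$ and $j\ne0$. This leaves a tunnel along row 0, with one island above it. Put $s=(-w-1,0)$ and $g=(w+1,0)$, so that $d(s)=2w+2$.

Consider the path from $s$ to $g$ with corners $(-n,0)$, $(-n,3n/2)$, $(n,3n/2)$ and $(n,0)$. On its first and last segments, the bound in Lemma A.1 sums to a harmonic series. On the other segments it is $O(1/n)$ per step. Hence $u(s)\ge n^{-C}$ for large $n$, with $C$ independent of $A$.

In the tunnel, each value of $u$ is at most half the larger of its two neighboring values. So $u(0,0)\le2^{-w-1}$, which is less than $u(s)$ for large $A$. Since $u$ never decreases along a greedy route, the route avoids $(0,0)$. It must pass above the island, taking at least $2n$ steps. The stretch is $\Omega(n/\log n)$, and $S=\Theta(n^2)$.

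**(b)** Use the rectangle $\{1,\dots,5\}\times\{0,\dots,n\}$ with harmless walls, lava at $(1,0)$ and the goal at $(5,0)$. The function $v=\frac12-u$ is odd under $i\mapsto6-i$. We can therefore write
$$v(i,j)=\alpha_1(j)\phi_1(i)+\alpha_3(j)\phi_3(i),\qquad\phi_l(i)=\cos\frac{l\pi(i-1/2)}5.$$
The Bellman equation in rows $1,\dots,n$ gives
$$\alpha_l(j)=\alpha_l(0)\frac{\cosh(\theta_l(n+\frac12-j))}{\cosh(\theta_l(n+\frac12))},\qquad\cosh\theta_l=2-\cos\frac{l\pi}5.$$
Here $\phi_1(1)\approx0.951$, $\phi_1(2)\approx0.588$, $e^{-\theta_1}\approx0.544$ and $\theta_3>\theta_1$. Since $v(1,0)=1/2$ and $|v(2,0)|\le1/2$, orthogonality gives $\alpha_1(0)\ge c$ and $|\alpha_3(0)|\le C$.

Fix a large constant $j_0$, and let $j_0\le j\le n-j_0$. At the successors of $(1,j)$, the ratio $v/\alpha_1(j)$ takes the following values, to within $0.01$.

| Move | Row $j+1$ | Column 2 | Into the wall | Row $j-1$ |
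|---|---|---|---|---|
| $v/\alpha_1(j)$ | $0.517$ | $0.588$ | $0.951$ | $1.748$ |

The greedy action minimizes $v$, so it moves to row $j+1$. From $s=(1,j_0)$, the route therefore has length at least $n-2j_0$, while $d(s)=j_0+4$.

**(c)** In the world of (b), make $(1,0)$ an ordinary cell. Attach to it a dead-end corridor of width one with $V$ cells, extending to the left. Let $t(x)$ be the random policy's mean time to reach the goal, and let $t_0(x)$ be the same quantity without the corridor.

Sum the equations for $t$ over the corridor. On the rectangle, $t$ then satisfies the equations for $t_0$ with an extra source $V$ at $(1,0)$. Thus
$$t=t_0+VG_0(1-u),$$
where $u$ is the function from (b). Here $G_0\ge1$ is the mean number of visits to $(1,0)$ before reaching the goal, for the walk in the rectangle started at $(1,0)$.

The strict preferences found in (b) have margins at least $e^{-Cn}$, while $t_0$ is bounded by a polynomial in $n$. For $V=\lceil e^{C'n}\rceil$ with $C'$ large, minimizing $t$ therefore selects the same actions. As $\gamma\uparrow1$, we have $\mathbb E_x\gamma^\tau=1-(1-\gamma)t(x)+o(1-\gamma)$. So the discounted greedy policy also selects these actions when $\gamma$ is close enough to 1. Its stretch is $\Omega(n)=\Omega(\log S)$. ∎

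### A.5 Proof of Theorem 5.1

**(a)** Summing (3) along a greedy route gives the lower bound.

For the upper bound, follow a path attaining $\mathrm{hyp}(s)$ until it first reaches a cell with $\|y-g\|_\infty\le n_0$, where $n_0$ is as in Section A.3. The earlier cells are outer, so $\log u$ changes by at most $C\,\mathrm{hyp}(s)$ along this part. Continue to $g$ along a path that is monotone in each coordinate. It has at most $2n_0$ steps, on which $\rho\le4/R_g$. By Lemma A.1, it changes $\log u$ by at most $C\log(2+n_0)\le C\log S$.

**(b)** Suppose that GORP's steps so far have been near-greedy and have led to $x\neq g$. Fewer than $S$ steps have been taken, and $u(x)\ge u(s)\ge8^{-S}$. Since $r(x)\le C\sqrt S$, Theorem 4.2 gives
$$c\,u(x)/\sqrt S\le\Gamma(x)\le7u(x).$$

A rollout through a neighbor $y$ has a return in $[0,1]$ with variance at most $u(y)\le8u(x)$. Its mean is within $\mathbb P_y(\sigma>T-S)$ of $u(y)$. Because $\mathbb P(X_t=z)\le C/t$, the walk leaves $\Omega$ within $CS$ steps with probability at least $1/2$, from any start. So for $T\ge CS^2$ with a large enough constant, this bias is at most $\Gamma(x)/8$.

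By Bernstein's inequality, the average of $m$ rollouts deviates from its mean by more than $\Gamma(x)/8$ with probability at most
$$2\exp\big(-cm\Gamma(x)^2/u(x)\big)\le2\exp\big(-cm\,u(s)/S\big)\le\frac1{8S}.$$
If none of the four estimates deviates by this much, each is within $\Gamma(x)/4$ of the corresponding value of $u$. The chosen step is then near-greedy. A union bound over four actions and fewer than $S$ steps, followed by Theorem 4.3, proves (b).

**(c)** When $\gamma=1$, a policy is optimal exactly when it reaches the goal. Part (b) therefore gives
$$H\le\log_4(1/u(s))+C\log S.$$

For the lower bound, fix any $k$ and $m$. Couple GORP with a run that observes zero reward on every episode. The two runs agree until some episode reaches the goal.

In the zero-reward run, all estimates tie, so the committed actions are independent and uniform. At any iteration, an episode chosen uniformly from the at most $4^km$ sampled is therefore distributed as a random walk from $s$. It reaches the goal with probability at most $u(s)$. Hence the probability that any training episode reaches the goal is at most $T4^km\,u(s)$.

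The returned action sequence is among those tried in the last iteration. Success with probability $1/2$ thus requires $T4^km\,u(s)\ge1/2$, which gives
$$H\ge\log_4(1/u(s))-\log_4(2T).$$
Combining the two bounds with (a) completes the proof. ∎
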